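\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PF}{\mathcal{P}_{\mathrm{F}}}
\newcommand{\OT}{\mathrm{OT}^{\star}}
\newcommand{\GF}{\mathrm{GFlow}^{\star}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cost}{cost}

\title{One Step Is Enough to See Your GFlowNet's Transport Plan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Flow Networks (GFlowNets) turn a flow on a directed graph into a random walk. \citet{maksimov2026} showed that, for a prescribed initial distribution, the minimum total flow equals the optimal transport (OT) cost for the shortest-path distance, and that the endpoints of the walk of a minimum flow form an optimal coupling. In this work, we give a simpler, self-contained proof of both claims. Conditioning on a single step of the walk yields one linear identity. Tested against a constant, it gives the marginals and shows that the walk terminates. Tested against the distance, it bounds the cost. The proof uses no visit counts, flow decomposition, acyclicity or duality theorem.
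\end{abstract}

\section{Introduction}

A Generative Flow Network (GFlowNet, \citealp{bengio2021}) produces a sample by walking through a directed graph, choosing each move in proportion to an edge flow. The theory was extended to graphs with cycles by \citet{brunswic2024} and \citet{morozov2025}. On such graphs the walk can be arbitrarily long, and one keeps it short by minimizing the total flow. \citet{morozov2026} showed that the minimizers travel along shortest paths.

Optimal transport asks for the cheapest coupling of two distributions. When the cost is a graph distance, its value is classically that of a minimum-cost flow problem \citep{beckmann1952,essid2018}. \citet[Theorem~3.2]{maksimov2026} connected the two subjects. They identified the minimum-flow GFlowNet problem with graph OT, and showed that the coupling sampled by the optimal policy is itself optimal.

Turning a coupling into a flow is easy, and the difficulty of their theorem lies in the converse. One must show that the walk stops, that it stops with the right distribution, and that its endpoints are on average no farther apart than the total flow. The earlier arguments that we know obtain these facts by determining or bounding how often the walk visits each state.

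In this paper, we ask only where the walk stops. Stopping probabilities lie in $[0,1]$ whatever the walk does, so we can compute with them before anything is known about termination. Our contributions are as follows:
\begin{enumerate}
\item We prove the theorem of \citet{maksimov2026} at full strength, reading all three facts off the single identity~\eqref{eq:key}. We rely on no result from the theory of GFlowNets or of network flows. Cycles and edges with zero flow need no separate argument.
\item We recover, from the equality case of the same computation, the fact that an optimal policy samples only shortest paths.
\end{enumerate}

The statements are known, and so are the individual tools. The first-step equation for stopping probabilities is textbook material \citep{kemeny1960}. Weighting a flow by these probabilities is the $h$-transform of \citet{doob1957}, and it is also how electricity tracing assigns line flows to consumers \citep{bialek1996,achayuthakan2010}. Testing a flow against a distance function is the usual weak duality argument. What we add is their combination into a direct proof, which we have not seen elsewhere. The closest earlier result is the sampling theorem of \citet{brunswic2024}, discussed in Section~\ref{sec:comparison}.

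\section{Background}

\subsection{Non-Acyclic GFlowNets}

We mostly keep the notation of \citet{maksimov2026}. The environment is a finite directed graph $\mathcal{G}=(\mathcal{S},\mathcal{E})$, possibly with cycles, with an initial state $s_0$ and a sink $s_f$. Write $I=\mathcal{S}\setminus\{s_0,s_f\}$ for the internal states and $E^\circ$ for the edges between them. All sums over edges below run over $E^\circ$. The set $\cT$ consists of the finite trajectories $\tau=(s_0\to s_1\to\dots\to s_{n_\tau}\to s_f)$, and $\tau:u\leadsto x$ means that $s_1=u$ and $s_{n_\tau}=x$. The indicator function of a state $x$ is $\delta_x$.

The divergence of $f:E^\circ\to\mathbb{R}$ is its outflow minus its inflow:
\[
\dv f(s)=\sum_v f(s\to v)-\sum_v f(v\to s),\qquad s\in I.
\]
Each edge appears once with a plus sign, at its tail, and once with a minus sign, at its head. Hence, for every $\varphi:I\to\mathbb{R}$,
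\begin{equation}\label{eq:parts}
\sum_{s\in I}\varphi(s)\dv f(s)=\sum_{s\to v}f(s\to v)\bigl(\varphi(s)-\varphi(v)\bigr).
\end{equation}

\subsection{Kantorovich OT on a Graph}

For $s,x\in I$, let $d(s,x)$ be the number of edges of a shortest directed path from $s$ to $x$ in $E^\circ$, so that $d(x,x)=0$. If there is no such path, set $d(s,x)=|I|$. Then
\begin{equation}\label{eq:lip}
d(s,x)-d(v,x)\le 1\qquad\text{for every edge } s\to v \text{ in } E^\circ .
\end{equation}
Indeed, if $v$ reaches $x$, we prepend the edge to a shortest path. Otherwise $d(v,x)=|I|\ge d(s,x)$.

Let $\cL$ and $\cR$ be probability distributions on sets $U,X\subseteq I$. A coupling is a nonnegative $U\times X$ matrix $\Pi$ with row sums $\cL$ and column sums $\cR$. The Kantorovich problem is
\begin{equation}\label{eq:ot}
\OT=\min_{\text{couplings }\Pi}\cost(\Pi),\qquad \cost(\Pi)=\sum_{u\in U,\,x\in X}d(u,x)\,\Pi_{u,x}.
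\end{equation}

\section{From Flows to Transport Plans}

We work under the hypotheses of \citet[Assumption~3.1]{maksimov2026}.

\begin{assumption}\label{as:graph}
\leavevmode
\begin{itemize}
\item No edge enters $s_0$, and no edge leaves $s_f$.
\item The children of $s_0$ form a set $U\subseteq I$, and the parents of $s_f$ form a set $X\subseteq I$.
\item Every $x\in X$ can be reached from every $u\in U$.
\item $\cL$ and $\cR$ are probability distributions on $U$ and $X$, taken to be zero elsewhere in $I$.
\end{itemize}
\end{assumption}

The sets $U$ and $X$ may overlap. By the third condition, our convention for unreachable pairs does not affect~\eqref{eq:ot}.

\subsection{Minimum-flow problem and its policy}

The minimum-flow GFlowNet problem, in the reduced primal form of \citet{maksimov2026}, is
\begin{equation}\label{eq:lp}
\GF=\min\bigl\{\|\cF\| \;:\; \cF:E^\circ\to[0,\infty),\ \dv\cF=\cL-\cR\bigr\},
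\qquad \|\cF\|=\sum_{s\to v}\cF(s\to v).
\end{equation}
Its constraint says that the two expressions for the state flow agree:
\begin{equation}\label{eq:state}
\cF(s):=\cR(s)+\sum_v\cF(s\to v)=\cL(s)+\sum_v\cF(v\to s),\qquad s\in I.
\end{equation}
A feasible flow induces the forward policy
\[
\PF(u\mid s_0)=\cL(u),\qquad
\PF(v\mid s)=\frac{\cF(s\to v)}{\cF(s)},\qquad
\PF(s_f\mid s)=\frac{\cR(s)}{\cF(s)} .
\]
We call the resulting Markov chain, stopped at $s_f$, \emph{the walk}. By~\eqref{eq:state}, it never enters a state with $\cF(s)=0$, so the policy there is irrelevant. For definiteness, a walk started at such a state stays there. Set
\[
\cP(\tau)=\prod_{t=0}^{n_\tau}\PF(s_{t+1}\mid s_t),
\qquad
\Pi^{\cF}_{u,x}=\sum_{\tau:u\leadsto x}\cP(\tau),
\]
where $s_{n_\tau+1}=s_f$. We do not assume that the walk terminates, so for now $\cP$ could have total mass less than one.

\subsection{GFlowNet--OT equivalence in one step}

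\begin{theorem}[\citealp{maksimov2026}, Theorem~3.2]\label{th:main}
Let Assumption~\ref{as:graph} hold. Then the minima in~\eqref{eq:ot} and~\eqref{eq:lp} are attained, and
\[
\GF=\OT .
\]
For every minimizer $\cF^\star$ of~\eqref{eq:lp}, the induced $\cP^\star$ is a probability distribution on $\cT$, and $\Pi^\star_{u,x}=\sum_{\tau:u\leadsto x}\cP^\star(\tau)$ is an optimal coupling in~\eqref{eq:ot}.
\end{theorem}

Part~1 of the proof is the standard routing construction, which \citet{maksimov2026} also use. The simplification is in part~2.

\begin{proof}
\emph{1. Some feasible flow has total $\OT$.}
The couplings form a compact set containing $\cL\otimes\cR$, so an optimal coupling $\Gamma$ exists. Let $p_{u,x}$ be the indicator of the edges of a shortest path from $u$ to $x$. Then $\dv p_{u,x}=\delta_u-\delta_x$ and $\|p_{u,x}\|=d(u,x)$. By linearity, $\sum_{u,x}\Gamma_{u,x}\,p_{u,x}$ has divergence $\cL-\cR$ and total $\OT$.

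\medskip\noindent
\emph{2. For every feasible $\cF$, the matrix $\Pi=\Pi^{\cF}$ is a coupling of cost at most $\|\cF\|$.}
For $s\in I$ and $x\in X$, let $h_x(s)$ be the probability that the walk started at $s$ eventually takes the edge $x\to s_f$. Then $\Pi_{u,x}=\cL(u)h_x(u)$. The events for different $x$ are disjoint, so $\sum_x h_x(s)\le1$. Conditioning on the first step and multiplying by $\cF(s)$ gives
\begin{equation}\label{eq:step}
\cF(s)h_x(s)=\cR(x)\delta_x(s)+\sum_v\cF(s\to v)h_x(v),
\end{equation}
where both sides vanish if $\cF(s)=0$.

Put $f_x(s\to v)=\cF(s\to v)h_x(v)$, the share of the flow that is bound for $x$. By~\eqref{eq:step}, its outflow at $s$ is $\cF(s)h_x(s)-\cR(x)\delta_x(s)$. By~\eqref{eq:state}, its inflow at $s$ is $(\cF(s)-\cL(s))h_x(s)$. Thus $\dv f_x=\cL\,h_x-\cR(x)\delta_x$, and~\eqref{eq:parts} reads
\begin{equation}\label{eq:key}
\boxed{\;\sum_{u\in U}\Pi_{u,x}\,\varphi(u)-\cR(x)\varphi(x)
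=\sum_{s\to v}\cF(s\to v)\,h_x(v)\bigl(\varphi(s)-\varphi(v)\bigr).\;}
\end{equation}

Take $\varphi=1$. Then $\sum_u\Pi_{u,x}=\cR(x)$, so $\Pi$, and with it $\cP$, has total mass one. The row sums satisfy $\sum_x\Pi_{u,x}\le\cL(u)$. Both sides add up to one over $u$, so they are equal, and $\Pi$ is a coupling.

Take $\varphi=d(\cdot,x)$, which vanishes at $x$, and sum over $x$. By~\eqref{eq:lip},
\begin{equation}\label{eq:sandwich}
\OT\le\cost(\Pi)\le\sum_{s\to v}\cF(s\to v)\sum_{x\in X}h_x(v)\le\|\cF\| .
\end{equation}

The flow from part~1 is therefore a minimizer, and $\GF=\OT$. For any minimizer the two ends of~\eqref{eq:sandwich} coincide, so its coupling is optimal.
\end{proof}

The same proof covers arbitrary edge lengths $c\ge0$. One measures paths by $c$, sets $\|\cF\|=\sum_e c(e)\cF(e)$, and replaces $|I|$ by $\sum_e c(e)$ in the definition of $d$. The right side of~\eqref{eq:lip} becomes $c(s\to v)$, and this factor enters the sum in~\eqref{eq:sandwich}.

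Returning to unit lengths, the case of equality in~\eqref{eq:sandwich} also describes the sampled trajectories.

\begin{corollary}\label{cor:paths}
Let $\cF^\star$ minimize~\eqref{eq:lp}. If $\cP^\star(\tau)>0$, then $s_1\to\dots\to s_{n_\tau}$ is a shortest path.
\end{corollary}

This is the shortest-path property found by \citet{morozov2026} and carried over to the present setting by \citet{maksimov2026}. The proof is in Appendix~\ref{app:paths}.

\section{Comparison with Earlier Proofs}\label{sec:comparison}

We compare complete arguments, including the results that they invoke. Nothing in this section is used in our proofs.

\subsection{Flows as visit counts}

\citet{maksimov2026} base their second part on the identity between $\cF^\star(s\to v)$ and the expected number of traversals of $s\to v$, for which they refer to \citet{morozov2025}. That paper treats strictly positive flows. It shows that the backward chain is absorbed in finite expected time, identifies the flow with the visit counts of that chain, and matches the backward and forward trajectory distributions (Lemma~3.4 and Propositions~3.6--3.8 there).

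A minimizer, however, vanishes on some edge of every cycle, since otherwise flow could be subtracted around the cycle. \citet{morozov2026} point out this conflict with positivity, and without positivity the identity can fail (Appendix~\ref{app:example}). It does hold for minimizers, but this takes a further argument. For example, one can restrict to the acyclic support and use induction along a topological order, as in acyclic GFlowNet theory. Our proof needs neither the identity nor this repair, and it uses optimality of the flow only in its last sentence.

\subsection{The sampling theorem}

The shortest earlier route that we know goes through Theorem~2 of \citet{brunswic2024}; see also \citet[Theorem~1]{brunswic2026}. In our setting it says that the walk of a feasible flow terminates almost surely, that $s_{n_\tau}$ has law $\cR$, and that $\mathbb{E}[n_\tau]\le1+\|\cF\|$. Since $d(s_1,s_{n_\tau})\le n_\tau-1$, this implies the claim of part~2. The sampling theorem thus contains the difficulty, and its proof has to be counted.

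The most direct proof of it that we know runs as follows, where $Q$ is the restriction of the policy to $I$:
\begin{enumerate}
\item Show by induction on $T$ that $\sum_{t\le T}(\cL Q^t)(s)\le\cF(s)$.
\item Let $T\to\infty$ and identify the limit with the expected number of visits to $s$.
\item Sum over $s$ to bound $\mathbb{E}[n_\tau]$, and deduce termination.
\item Express the terminal law through the visit counts, bound it by $\cR$, and compare total masses.
\end{enumerate}
We borrow only the comparison of total masses. Our proof has no time index, induction or passage to the limit, and it never considers the length of the walk. Apart from the sum that defines $\Pi^{\cF}$, all its sums are finite. Termination is not a separate step, since it follows from~\eqref{eq:key} with $\varphi=1$. The sampling theorem does yield more, namely a bound on $\mathbb{E}[n_\tau]$ for non-optimal flows, but Theorem~\ref{th:main} does not need this.

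\subsection{Network flow methods}

The equality $\GF=\OT$ alone can be obtained from the decomposition of a flow into paths and cycles \citep[Theorem~3.5]{ahuja1993}, or from linear programming duality as in \citet[Proposition~6.23]{peyre2025}. For undirected metric graphs, see also the short proofs of \citet{skandalis2026}. These arguments do not analyze the walk, so the second half of Theorem~\ref{th:main} still requires one of the routes above.

Electricity tracing does follow the proportional rule of the walk. It computes the shares $f_x$ by inverting a matrix, and for networks with cycles \citet{achayuthakan2010} prove that the inverse exists and that its power series converges. We avoid both questions, because we use only that $h_x$ solves~\eqref{eq:step}, and never that the solution is unique.

\section{Conclusion}

We derived the equivalence between minimum-flow GFlowNets and graph OT from the first-step equation for stopping probabilities. Splitting a flow by destination and summing by parts gives one identity, and two test functions then give the marginals and the cost. The argument applies to every feasible flow. In particular, by~\eqref{eq:sandwich}, a feasible flow within $\varepsilon$ of the minimum samples a coupling within $\varepsilon$ of the optimal cost.

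\appendix

\section{Additional theoretical details}

\subsection{Shortest paths via the equality case}\label{app:paths}

\begin{proof}[Proof of Corollary~\ref{cor:paths}]
Apply~\eqref{eq:key} to $\cF^\star$ with $\varphi=d(\cdot,x)$ and sum over $x$. Since $\sum_x h_x\le1$, we get
\[
\sum_{x\in X}\sum_{s\to v}\cF^\star(s\to v)\,h_x(v)\bigl(1+d(v,x)-d(s,x)\bigr)
\le\|\cF^\star\|-\cost(\Pi^\star)=0 .
\]
By~\eqref{eq:lip}, every term on the left is nonnegative, so every term is zero.

Let $\cP^\star(\tau)>0$ and $x=s_{n_\tau}$. Each internal edge $s\to v$ of $\tau$ has $\cF^\star(s\to v)>0$. It also has $h_x(v)>0$, because the rest of $\tau$ has positive probability. Hence $d(s,x)-d(v,x)=1$ on each of these $n_\tau-1$ edges. Adding these equalities gives $d(s_1,x)=n_\tau-1$.
\end{proof}

\subsection{A feasible flow that is not a visit count}\label{app:example}

Let $I=\{a,b,c\}$ and $U=X=\{a\}$, with internal edges $a\rightleftarrows b\rightleftarrows c$. Put flow $1$ on $b\to c$ and $c\to b$, and flow $0$ on the other two internal edges. This flow is feasible, but its walk is always $s_0\to a\to s_f$. The edge $b\to c$ therefore has flow $1$ and is never traversed. Part~2 of our proof applies as written, with $\cost(\Pi^{\cF})=0$ and $\|\cF\|=2$.

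\end{document}
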